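# Tight Impossibility Theorems for Adaptive Feature Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilodeau, Jaques, Koh and Kim showed that one SHAP or Integrated Gradients attribution with a fixed baseline can be no better than random guessing at identifying spurious features. They proposed brute-force model evaluation instead. A user has a third option: request many attributions, choosing each method, example and baseline after seeing the earlier answers. An exact attribution can aggregate the model over arbitrarily many points, so lower bounds for evaluations do not apply. We show that, for their one-sided test on Lipschitz models, this option gains at most an absolute constant factor per number returned. The result covers every randomized, adaptive use of methods that are linear in the model, including conditional SHAP. It allows infinite precision and is uniform in the dimension and all other parameters. In particular, an exact SHAP explanation of $p$ features is worth $\Theta(p)$ model evaluations. We also give matching bounds in two settings where attributions are worth more: two-sided tests with a small tolerance, and networks with few parameters.

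## 1 Introduction

A common use of feature attribution is to check whether a group of features, such as the pixels of a watermark, can move a model's output. Bilodeau et al. [7] cast this end-task as a hypothesis test and proved two lower bounds.

1. A single attribution from SHAP [14] or Integrated Gradients (IG) [15] cannot beat random guessing when the baseline is fixed and has mass outside the neighbourhood of interest.
2. Evaluating a Lipschitz model at many points does solve the task, but needs exponentially many points in the number $p$ of features.

Neither bound covers a user who experiments with the explanation tool. The first construction chooses the model after seeing the baseline, so it fails once the user can change the baseline. The second hides one small bump in the zero function. Evaluations miss this bump, but the average of the model under any baseline of full support detects it, and one exact SHAP explanation reveals that average. It is therefore conceivable that a few well-chosen explanations could replace exponentially many evaluations.

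We prove that they cannot. Let $N$ be the number of evaluations needed by brute force. A user who sees $n$ numbers, each produced by a method that is linear in the model, improves on random guessing by at most $Cn/N$, for an absolute constant $C$. Evaluating the model at $n$ points already achieves $n/N$. The idea is to hide the bump among many harmless dips of random depth. The difficulty is that these dips must be bounded, and an adaptive user with exact answers might exploit the edges of their distribution.

We then examine how far this extends. If the null hypothesis also bounds the dips, by a tolerance $\tau$, then one number can be worth about $(\varepsilon/\tau)^2$ evaluations, where $\varepsilon$ is the effect to be detected. If the model is a network with $W$ parameters, then $W+1$ random baselines suffice. Both rates are optimal.

## 2 Problem Framework

### 2.1 The End-Tasks

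Fix $p\in\mathbb N$ and $L,\delta,\varepsilon>0$, and let $\mathcal B=[0,\delta]^p$ be the neighbourhood of interest. Let $\mathcal F$ be the class of continuous piecewise linear $f:\mathbb R^p\to\mathbb R$ that are $L$-Lipschitz for $\|\cdot\|_\infty$. Our lower bounds carry over to any larger class.

The **one-sided task** is the test whose query complexity is studied in [7, Appendix D]:
$$\mathcal F^{(0)}=\Big\{f\in\mathcal F:\max_{\mathcal B}f\le0\Big\},\qquad \mathcal F^{(1)}=\Big\{f\in\mathcal F:\max_{\mathcal B}f\ge\varepsilon\Big\}.$$
The **two-sided task** with tolerance $\tau\in[0,\varepsilon)$ is
$$\mathcal F^{(0)}=\Big\{f\in\mathcal F:\max_{\mathcal B}|f|\le\tau\Big\},\qquad \mathcal F^{(1)}=\Big\{f\in\mathcal F:\max_{\mathcal B}|f|\ge\varepsilon\Big\}.$$
The main text of [7] defines spurious features with $\tau=0$. Throughout, we write
$$m=\Big\lfloor\frac{L\delta}{2\varepsilon}\Big\rfloor+1,\qquad N=m^p.$$
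Thus $N\ge2^p$ whenever $L\delta\ge2\varepsilon$.

### 2.2 Adaptive Hypothesis Tests

A *linear query* is a real-valued linear functional of the model. Our lower bounds use only compactly supported models, so a query need only be defined on those.

A *test with $n$ linear queries* draws a random seed and makes $n$ queries, each depending on the seed and the earlier answers. It then accepts or rejects the null hypothesis. Answers are exact and computation is unlimited. We assume only that, on each finite-dimensional space of models, the queries and the decision are Borel functions of the seed and the answers.

If $r(f)$ is the probability of rejection on $f$, define
$$\mathrm{Spec}=\inf_{f\in\mathcal F^{(0)}}[1-r(f)],\qquad \mathrm{Sens}=\inf_{f\in\mathcal F^{(1)}}r(f),\qquad \mathrm{Adv}=\mathrm{Spec}+\mathrm{Sens}-1.$$
Random guessing has advantage $\mathrm{Adv}=0$, and a perfect test has advantage $1$.

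### 2.3 Attributions as Linear Queries

An attribution method maps a model $f$, a baseline distribution $\mu$ and an example $x$ to a vector $\Phi(f,\mu,x)\in\mathbb R^p$. A *call* to the method returns this vector together with the prediction $f(x)$. The method is *model-linear* if $f\mapsto\Phi(f,\mu,x)$ is linear for all $\mu$ and $x$. A call then consists of $p+1$ linear queries.

All five methods defined in [7] are model-linear: SHAP, IG, Gradient, SmoothGrad and ridge-regularized LIME. So are conditional SHAP and occlusion. At a kink, we interpret partial derivatives as right derivatives. Model-linearity differs from the linearity axiom of [7], which concerns only additive models (see Remark 3.5).

A method is *complete* if $\sum_j\Phi(f,\mu,x)_j=f(x)-\mathbb E_\mu f$. One call to a complete method, such as SHAP, reveals the *baseline average* $\mathbb E_\mu f$. This is a single linear query.

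## 3 Impossibility Theorems

This section shows that, **for the one-sided task, a number returned by a model-linear method is worth at most a constant number of model evaluations.** Full proofs are in Appendices A and B.

### 3.1 The Brute-Force Benchmark

**Proposition 3.1.** *For the one-sided task, the largest advantage of a test that observes $f$ and $\nabla f$ at $n$ adaptively chosen points is $\min\{1,n/N\}$. It is attained with $\mathrm{Spec}=1$ by nonadaptive evaluations of $f$.*

This is the argument of [7, Appendix D], adjusted for the boundary of $\mathcal B$. The sensitivity stated there counts a whole ball around the maximizer, although part of that ball may lie outside $\mathcal B$. The adjustment matters here because a change in $m$ changes $N$ exponentially.

### 3.2 Main Result

**Theorem 3.2.** *Let $C=512000$. For all $p,L,\delta,\varepsilon$ and $n\ge1$, every test for the one-sided task with $n$ linear queries satisfies*
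$$\mathrm{Spec}\le1-\mathrm{Sens}+C\,\frac nN.$$

By Proposition 3.1, only the constant can be improved. We have not tried to optimize it. The bound is also tight for the two methods of main interest.

**Corollary 3.3.** *For the one-sided task, every test that makes $q$ adaptive calls to model-linear methods has advantage at most $Cq(p+1)/N$. With $q$ calls to either SHAP or IG, one can attain advantage at least $(1-e^{-1})\min\{1,q(p+1)/N\}$.*

The test in the second statement chooses its baseline so that each call discloses $p+1$ values of the model. Up to a constant, no use of these methods is better.

For a concrete case, take $L=1$, $\delta=0.05$ and $\varepsilon=0.01$, as in [7], with a watermark of $8\times8$ pixels. Then $N=3^{64}$. A billion exact, adaptively chosen explanations give advantage below $10^{-14}$.

Bilodeau et al. left conditional SHAP to future work. Corollary 3.3 covers it for this task, under every baseline. The conclusion is an exponentially small advantage, where their fixed-baseline theorem gives zero. Zero is not possible in our setting, because a call includes an evaluation.

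### 3.3 Proof Sketch of Theorem 3.2

We place $N$ disjoint pyramids with centres in $\mathcal B$ and give them random heights. A linear query becomes a linear measurement of the height vector.

The null hypothesis and the Lipschitz condition require bounded heights. Gaussian heights would have to be scaled down by $\sqrt{\log N}$, which loses a factor $\log N=p\log m$. We use instead the density
$$\pi(x)=\tfrac{315}{256}(1-x^2)^4,\qquad -1<x<1.$$
Call $\nu$ a *$T$-spread* of $\pi$ if there are $X\sim\pi$ and $X'\sim\nu$ with $\mathbb E[X'\mid X]=X$ and $|X'-X|\le T$. A spread may be discrete, and it may lie entirely outside the support of $\pi$. Our central estimate is the following.

**Theorem 3.4.** *Fix a deterministic algorithm that makes $n$ adaptive linear measurements of a vector in $\mathbb R^d$. Let $\nu$ be a $T$-spread of $\pi$, with $T\ge1$. Let $Q$ be the law of the answers when the vector has law $\pi^{\otimes d}$, and let $Q_k^\nu$ be their law when the $k$th factor is replaced by $\nu$. Then*
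$$\sum_{k=1}^d\mathrm{TV}(Q,Q_k^\nu)\le2000\,T^2n.$$

Let $P$ be the orthogonal projection onto the measured directions, so that $\operatorname{tr}P\le n$. If $P_{kk}$ is small, a large change in coordinate $k$ can be offset by small changes elsewhere that preserve every answer. Because a spread has mean-zero steps, the first-order effect on the density cancels. The second-order effect is controlled by
$$S=\mathbb E\sum_kP_{kk}\,w(X_k),\qquad w=-(\log\pi)''.$$

For a nonadaptive algorithm, $S=O(n)$ at once. An adaptive algorithm might do better by steering towards coordinates near $\pm1$, where $w$ is unbounded. But the tilted law proportional to $w^2\pi$ is itself a spread of $\pi$. Finding such coordinates is therefore an instance of the very problem being bounded. This gives $S^2=O(n^2+nS)$, and hence $S=O(n)$.

For Theorem 3.2, we use the spread that sends a pyramid to height $+\varepsilon$ or $-\varepsilon$. We apply it to one pyramid after another until one lands at $+\varepsilon$.

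### 3.4 Scope of the Result

**Remark 3.5 (The axioms of [7] are not enough).** Let $p\ge2$. Define $\Phi$ to be SHAP on additive models, and SHAP plus $(\max_{\mathcal B}f)(e_1-e_2)$ on all other models. This method satisfies both axioms of [7]. One call with the baseline concentrated at $x$ reveals $\max_{\mathcal B}f$ for every non-additive $f$. For additive $f$, a maximizer on the brute-force grid can be found and checked with $O(pm)$ evaluations. Rejecting when either step finds a positive value gives a perfect test with $O(pm)$ calls.

**Remark 3.6 (Other geometries).** Consider all $L$-Lipschitz functions for an arbitrary norm, and any compact $\mathcal B$. The proof of Theorem 3.2 applies with $N$ equal to the size of a maximal $2\varepsilon/L$-separated subset of $\mathcal B$. Evaluating $n\le N$ random points of this subset has advantage at least $n/N$ at margin $2\varepsilon$. So $n$ linear queries at margin $\varepsilon$ never outperform $Cn$ evaluations at margin $2\varepsilon$.

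## 4 When Attributions Are Worth More

The hard models of Theorem 3.2 have deep dips and many parameters. We now quantify what happens when either is restricted. The tests below use only baseline averages, so any complete method can implement them. Proofs are in Appendix C.

### 4.1 Small Tolerances

**Theorem 4.1.** *Consider the two-sided task.*

*(a) If $\tau>0$, every test with $n$ linear queries has $\mathrm{Adv}\le8000\,(\varepsilon/\tau)^2\,n/N$.*

*(b) Let $M$ be a positive integer with $\eta:=\varepsilon-L\delta/(2M)>\tau>0$. Some test attains $\mathrm{Spec},\mathrm{Sens}\ge2/3$ with at most $24(1+16M^p\tau^2/\eta^2)$ baseline averages.*

*(c) If $\tau=0$, one random baseline average attains $\mathrm{Spec}=\mathrm{Sens}=1$.*

Thus the task takes $\Theta(1+N\tau^2/\varepsilon^2)$ linear queries, in two senses. Taking $M=2m$ gives this for all $\tau\le\varepsilon/2$, with constants depending only on $p$. Taking $M=m$ gives it for $\tau<\varepsilon-L\delta/(2m)$, with constants depending only on $L\delta/\varepsilon$.

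Part (c) separates the two definitions of spurious features in [7]. They cost the same number of evaluations. Yet one is settled by a single explanation, while the other needs order $N/p$ of them.

### 4.2 Small Networks

An *architecture* is a feedforward ReLU network with an affine output and with skip connections allowed. Its parameters are its weights and biases. In the next theorem, $\mathcal F$ is restricted to the $L$-Lipschitz functions realized by a known architecture.

**Theorem 4.2.** *Consider the one-sided task.*

*(a) For every architecture with $W$ parameters, $W+1$ nonadaptive random baseline averages attain $\mathrm{Spec}=\mathrm{Sens}=1$.*

*(b) For every $W\ge50p$, there is an architecture with at most $W$ parameters on which every test with $n$ linear queries has*
$$\mathrm{Adv}\le\frac{100\,C\,n}{\min\{W,N\}}.$$
*On the same architecture, $n$ evaluations of $f$ and $\nabla f$ have advantage at most $n/N$.*

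The worst-case cost is therefore $\Theta(\min\{W,N\})$ linear queries, with absolute constants, against $\Theta(N)$ evaluations. In particular, the exponential size of the models behind Theorem 3.2 is unavoidable. Part (a) concerns information only. Its test needs exact averages over $N$ points and is not claimed to be efficient.

## 5 Related Literature

Our framework and the pyramid construction come from Bilodeau et al. [7]. Their query lower bound allows values and gradients, and relies on each query seeing only one pyramid. Theorem 3.2 removes this locality at the price of a constant.

Günther et al. [9] show that finitely many local explanations can be uninformative on rich model classes, in the sense of excluding no labelling of a random sample. Bhattacharjee et al. [6] show that a feature is irrelevant if its SHAP value vanishes on the whole product of the marginal supports. We instead count the explanations needed for a test with a margin, when the user controls both method and baseline.

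Arbitrary linear queries are a classical subject in information-based complexity. Wasilkowski [16] relates deterministic optimization to approximation. Heinrich [10] and Kunsch [13] prove randomized lower bounds for recovering the whole input; see also [12]. Such bounds do not imply that a yes-or-no question is hard. The closest recent result we know is due to Krieg [11]. He shows that $n$ adaptive linear measurements leave uncertainty at least of order $1/n$ about an arbitrary norm on its unit ball in $\mathbb R^{2n}$. For the maximum norm, we obtain constant uncertainty in dimension $O(n)$. Orthonormalizing the measurements and integrating over their fibres, as we do, is standard in this literature.

In vector form, the proof of Theorem 4.1 shows that distinguishing $\|v\|_\infty\le1$ from $\|v\|_\infty\ge t>1$ in $\mathbb R^d$ takes $\Theta(1+d/t^2)$ adaptive real measurements. Bar-Yossef et al. [5] prove that the corresponding communication problem needs $\Omega(d/t^2)$ bits. Converting bits to measurements requires bounded precision and loses the word length. Gaussian priors give tight bounds for real sketches of finite moments [3], but lose a logarithm here. We know of no earlier bound for exact adaptive measurements without that loss.

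Several ingredients have precedents. Sharing a measurement budget among coordinates is familiar from adaptive sensing [4], and the nonadaptive part of our argument resembles Zamir's Fisher information inequality [17]. The test in Theorem 4.1(b) combines random signs [2] with a sequential search in the style of Feige et al. [8]. Theorem 4.2(a) is a dimension count of the kind used in analog compression [1]. The main new step is the self-bounding argument for Theorem 3.4.

## 6 Conclusion

For the one-sided spurious feature test on Lipschitz models, adaptivity, arbitrary baselines and infinite precision together make a linear explanation at most a constant factor more useful than the same number of model values. Larger savings require more structure, such as a tight two-sided null hypothesis or a small architecture. Our bounds are worst-case, and the constant $C$ makes them vacuous when $N$ is small. Finding the best constant remains open.

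## References

[1] G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander and E. Riegler. Lossless analog compression. *IEEE Trans. Inf. Theory*, 2019.

[2] N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.

[3] A. Andoni, H. L. Nguyễn, Y. Polyanskiy and Y. Wu. Tight lower bound for linear sketches of moments. *ICALP*, 2013.

[4] E. Arias-Castro, E. J. Candès and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

[6] R. Bhattacharjee, K. Frohnapfel and U. von Luxburg. How to safely discard features based on aggregate SHAP values. arXiv:2503.23111, 2025.

[7] B. Bilodeau, N. Jaques, P. W. Koh and B. Kim. Impossibility theorems for feature attribution. arXiv:2212.11870, 2022.

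[8] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[9] E. Günther, B. Szabados, R. Bhattacharjee, S. Bordt and U. von Luxburg. When are local post-hoc explanations informative? arXiv:2508.11441, 2025.

[10] S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. *J. Complexity*, 1992.

[11] D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642, 2026.

[12] D. Krieg, E. Novak and M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.

[13] R. J. Kunsch. Bernstein numbers and lower bounds for the Monte Carlo error. *Monte Carlo and Quasi-Monte Carlo Methods*, 2016.

[14] S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.

[15] M. Sundararajan, A. Taly and Q. Yan. Axiomatic attribution for deep networks. *ICML*, 2017.

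[16] G. W. Wasilkowski. Some nonlinear problems are as easy as the approximation problem. *Comput. Math. Appl.*, 1984.

[17] R. Zamir. A proof of the Fisher information inequality via a data processing argument. *IEEE Trans. Inf. Theory*, 1998.

## A Proof of Theorem 3.4

### A.1 Normalization and Notation

The claim is trivial if $n=0$ or $n\ge d$, so assume $1\le n<d$.

We may assume that the measurement vectors are orthonormal. Indeed, replace each by its normalized component orthogonal to the earlier ones. If that component is zero, do this instead with the first standard basis vector outside their span. The original answers are Borel functions of the new ones, so total variation distances can only increase.

For $y\in\mathbb R^n$, let $A(y)$ be the $n\times d$ matrix whose $t$th row is the vector measured after the answers $y_1,\dots,y_{t-1}$. Let $Y(x)$ be the sequence of answers on input $x$. By induction on $t$,
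$$Y(x)=y\iff A(y)x=y.$$
The matrix $P(y)=A(y)^\top A(y)$ is an orthogonal projection of rank $n$. Hence
$$0\le P_{kk}\le1,\qquad\sum_kP_{kk}=n,\qquad\sum_kP_{lk}^2=P_{ll}.\tag{A.1}$$

Fix $k$, and write $x=(\alpha,z)$ with $\alpha=x_k$ and $z\in\mathbb R^{d-1}$. Let $\rho$ be the density of $\pi^{\otimes(d-1)}$, extended by zero. Set $G=\{y:P_{kk}(y)\le1/10\}$. For $y\in G$, define $\gamma(y)\in\mathbb R^{d-1}$ by
$$\gamma_l(y)=-\frac{P_{lk}(y)}{1-P_{kk}(y)},\qquad l\ne k.$$
Then $(1,\gamma)=(I-P)e_k/(1-P_{kk})$ lies in the kernel of $A(y)$. Finally, let
$$w(x)=\frac4{(1-x)^2}+\frac4{(1+x)^2}=\frac{8(1+x^2)}{(1-x^2)^2}.$$

### A.2 Two Lemmas

**Lemma A.1.** *Let $\alpha,\alpha'\in\mathbb R$, $Z\sim\rho$ and $Y=Y(\alpha,Z)$. For every Borel $h:\mathbb R^n\to[0,1]$,*
$$\mathbb E\,h(Y(\alpha',Z))\ \ge\ \mathbb E\left[h(Y)\,\mathbf 1_G(Y)\,\frac{\rho\big(Z+(\alpha'-\alpha)\gamma(Y)\big)}{\rho(Z)}\right].$$

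*Proof.* Let $V(y,\alpha)=\{z:A(y)(\alpha,z)=y\}$. We first show that, for Borel $g\ge0$,
$$\int g(z)\,\mathbf 1_G(Y(\alpha,z))\,dz=\int_G\frac1{\sqrt{1-P_{kk}(y)}}\left(\int_{V(y,\alpha)}g\right)dy.\tag{A.2}$$
Integrals over an affine subspace use its Lebesgue measure, or counting measure if it is a point.

Let $\tilde a_t$ be the $t$th row of $A(y)$ with entry $k$ deleted. Let $s_t$ be its distance from the span of $\tilde a_1,\dots,\tilde a_{t-1}$. Both depend only on $y_1,\dots,y_{t-1}$. The Gram matrix of the $\tilde a_t$ is $I-(Ae_k)(Ae_k)^\top$, so
$$\prod_ts_t^2=1-P_{kk}(y).$$
Let $V_t$ be the set of $z$ for which the first $t$ answers on $(\alpha,z)$ are $y_1,\dots,y_t$. If $s_1,\dots,s_{t-1}>0$, then $V_{t-1}$ is an affine subspace of codimension $t-1$. On it, the $t$th answer is an affine function whose gradient has length $s_t$.

If $s_t=0$, no continuation of this history lies in $G$, so the integrand on the left of (A.2) vanishes on $V_{t-1}$. If $s_t>0$, Tonelli's theorem gives
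$$\int_{V_{t-1}}(\cdot)=\frac1{s_t}\int_{\mathbb R}\Big(\int_{V_t}(\cdot)\Big)\,dy_t.$$
Applying this for $t=1,\dots,n$ proves (A.2).

For $y\in G$, the kernel property of $(1,\gamma)$ gives $V(y,\alpha')=V(y,\alpha)+(\alpha'-\alpha)\gamma(y)$. Use (A.2) at $\alpha'$, translate each fibre, and use (A.2) at $\alpha$. This gives
$$\int(h\mathbf 1_G)(Y(\alpha',z))\,\rho(z)\,dz=\int(h\mathbf 1_G)(Y(\alpha,z))\,\rho\big(z+(\alpha'-\alpha)\gamma(Y(\alpha,z))\big)\,dz.$$
Drop $\mathbf 1_G$ on the left, and restrict to $\{\rho(z)>0\}$ on the right. ∎

**Lemma A.2.** *Let $z\in(-1,1)^{d-1}$ and $\gamma\in\mathbb R^{d-1}$. If a random variable $D$ satisfies $\mathbb ED=0$ and $|D|\le T$, then*
$$\mathbb E\,\frac{\rho(z+D\gamma)}{\rho(z)}\ge1-T^2\sum_l\gamma_l^2\,w(z_l).$$

*Proof.* Put $\sigma=T^2\sum_l\gamma_l^2w(z_l)$. We may assume $\sigma<1$. Then $|D\gamma_l|/(1\pm z_l)\le1/2$ for every $l$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,
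$$\log\frac{\rho(z+D\gamma)}{\rho(z)}=4\sum_l\left[\log\Big(1+\frac{D\gamma_l}{1+z_l}\Big)+\log\Big(1-\frac{D\gamma_l}{1-z_l}\Big)\right]\ge\lambda D-\sigma,$$
where $\lambda=\langle\gamma,\nabla\log\rho(z)\rangle$ does not depend on $D$. Apply $e^u\ge1+u$ and take expectations. ∎

### A.3 A Bound in Terms of $S$

Let $X\sim\pi^{\otimes d}$, $Y=Y(X)$ and $P=P(Y)$, and define
$$S=\mathbb E\sum_lP_{ll}\,w(X_l).$$
This is finite because $w\pi$ is bounded.

Couple $X_k$ with $X_k'\sim\nu$ as in the definition of a spread, with the pair independent of the other coordinates. Apply Lemma A.1 conditionally on $(X_k,X_k')$. Then apply Lemma A.2 conditionally on $X$, with $D=X_k'-X_k$. For every Borel $h$ with values in $[0,1]$, we obtain
$$\mathbb E_{Q_k^\nu}h\ \ge\ \mathbb E\Big[h(Y)\mathbf 1_G(Y)\Big(1-T^2\sum_{l\ne k}\gamma_l(Y)^2w(X_l)\Big)\Big].$$
On $G$ we have $\gamma_l^2\le\frac{100}{81}P_{lk}^2\le\frac54P_{lk}^2$. Markov's inequality gives $\mathbb P(Y\notin G)\le10\,\mathbb EP_{kk}$. Taking the supremum of $\mathbb E_Qh-\mathbb E_{Q_k^\nu}h$ over $h$ yields
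$$\mathrm{TV}(Q,Q_k^\nu)\le10\,\mathbb EP_{kk}+\tfrac54T^2\,\mathbb E\sum_lP_{lk}^2\,w(X_l).$$
Sum over $k$ and use (A.1). For every $T$-spread $\nu$,
$$\sum_k\mathrm{TV}(Q,Q_k^\nu)\le10n+\tfrac54T^2S.\tag{A.3}$$

### A.4 Bounding $S$

We have $\int w^2\pi=\frac{315}4\int_{-1}^1(1+x^2)^2dx=294$. Let $\nu^*$ have density $w^2\pi/294$.

We claim that $\nu^*$ is a $2$-spread of $\pi$. Both laws are symmetric, and their density ratio increases with $|x|$. So the absolute value $R$ under $\pi$ and the absolute value $R'$ under $\nu^*$ can be coupled with $R\le R'$. Let $U=\xi R$ for an independent uniform sign $\xi$. Given $(R,R',\xi)$, set $U'=R'$ with probability $(1+U/R')/2$, and $U'=-R'$ otherwise.

Then $U\sim\pi$, $\mathbb E[U'\mid U]=U$ and $|U'-U|\le2$. Given $(R,R')$, the sign of $U'$ is uniform, so $U'\sim\nu^*$. This proves the claim.

Since $P_{kk}$ is a $[0,1]$-valued function of the answers,
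$$\mathbb E\big[P_{kk}\,w(X_k)^2\big]=294\,\mathbb E_{Q_k^{\nu^*}}P_{kk}\le294\big(\mathbb EP_{kk}+\mathrm{TV}(Q,Q_k^{\nu^*})\big).$$
By Cauchy–Schwarz, and by (A.3) applied to $\nu^*$ with $T=2$,
$$S^2\le\Big(\mathbb E\sum_kP_{kk}\Big)\Big(\mathbb E\sum_kP_{kk}\,w(X_k)^2\Big)\le294\,n\,(11n+5S)=3234n^2+1470nS.$$
Hence $S\le1500n$. Substituting this into (A.3) gives the bound $10n+1875T^2n\le2000T^2n$. ∎

## B Proofs for the One-Sided Task

### B.1 Grids and Pyramids

Divide $\mathcal B$ into $M^p$ equal cubes, and let $\mathcal Z_M$ be the set of their centres. Every point of $\mathcal B$ is within $\delta/(2M)$ of $\mathcal Z_M$. Since $L\delta/(2m)<\varepsilon$, every model with $\max_{\mathcal B}f\ge\varepsilon$ is positive at some point of $\mathcal Z_m$.

For lower bounds, let $c_1,\dots,c_N$ be the points of $\{0,\frac\delta{m-1},\dots,\delta\}^p$. If $m=1$, take the single point $0$. Distinct points are at distance at least $2\varepsilon/L$. Define
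$$b_k(x)=\Big(1-\frac L\varepsilon\|x-c_k\|_\infty\Big)_+,\qquad f_v=\sum_kv_kb_k.$$
The sets $\{b_k>0\}$ are disjoint, and $f_v(c_k)=v_k$.

We check that $f_v\in\mathcal F$ for $v\in[-\varepsilon,\varepsilon]^N$. Each summand is piecewise linear and $L$-Lipschitz. The only remaining case is $b_k(x)>0$ and $b_l(x')>0$ with $k\ne l$, and there
$$|f_v(x)-f_v(x')|\le2\varepsilon-L\|x-c_k\|_\infty-L\|x'-c_l\|_\infty\le L\|x-x'\|_\infty.$$
A linear query $\ell$ returns $\sum_kv_k\ell(b_k)$ on $f_v$, which is a linear measurement of $v$.

### B.2 Proof of Proposition 3.1

Evaluate $f$ on a uniformly random subset of $\mathcal Z_m$ of size $\min\{n,N\}$, and reject if some value is positive. This gives $\mathrm{Spec}=1$ and $\mathrm{Sens}\ge\min\{1,n/N\}$.

Conversely, the cubes $c_k+[-\varepsilon/L,\varepsilon/L)^p$ are disjoint. Outside the $k$th cube, $b_k$ and its right partial derivatives vanish. When a test is run on the zero model, some cube $k$ is queried with probability at most $n/N$. Unless that happens, the runs on $0$ and on $\varepsilon b_k$ with the same seed coincide. Hence $\mathrm{Adv}\le r(\varepsilon b_k)-r(0)\le n/N$. ∎

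### B.3 Proof of Theorem 3.2

For $x\in[-1,3]^N$, write $r(x)$ for the rejection probability on $f_v$ with $v_k=\varepsilon(x_k-1)/2$. This model satisfies the null hypothesis if $x\in[-1,1]^N$. It satisfies the alternative if some $x_k=3$.

The law $\nu$ with mass $1/4$ at $3$ and mass $3/4$ at $-1$ is a $4$-spread of $\pi$. To see this, move from $X$ to $3$ with probability $(1+X)/4$, and to $-1$ otherwise.

For $J\subseteq\{1,\dots,N\}$, let $r_J=\mathbb E\,r(X)$, where $X_l=-1$ for $l\in J$ and the other coordinates are independent with law $\pi$. Write $s=\mathrm{Sens}$. If the law of a coordinate $k\notin J$ is replaced by $\nu$, the rejection probability becomes at least $\frac14s+\frac34r_{J\cup\{k\}}$.

Suppose $|J|<N$. For each fixed seed, the test makes $n$ linear measurements of the free coordinates, up to known additive constants. Apply Theorem 3.4 to these coordinates and average over the seed:
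$$\sum_{k\notin J}\Big(\tfrac14s+\tfrac34r_{J\cup\{k\}}-r_J\Big)\le32000\,n.$$
So some $k\notin J$ satisfies
$$s-r_J\le\tfrac34\big(s-r_{J\cup\{k\}}\big)+\frac{32000\,n}{N-|J|}.$$
Iterate this $N$ times, starting from $J=\emptyset$. Since $N/(N-j)\le j+1$ for $0\le j<N$,
$$s-r_\emptyset\le32000\,n\sum_{j=0}^{N-1}\frac{(3/4)^j}{N-j}+\Big(\frac34\Big)^N\le\frac{32000\,n}N\sum_{j=0}^\infty(j+1)\Big(\frac34\Big)^j=512000\,\frac nN.$$
In the second inequality, the term $j=N$ absorbs $(3/4)^N$. Finally, $r_\emptyset\le1-\mathrm{Spec}$, so $\mathrm{Adv}\le s-r_\emptyset$. ∎

### B.4 Proof of Corollary 3.3

The first statement is Theorem 3.2 with $n=q(p+1)$.

For the second, one prediction suffices if $m=1$, so let $m\ge2$. Choose $x$ uniformly from $\mathcal Z_m$. Obtain $x^{(j)}$ by moving coordinate $j$ cyclically to the next grid value. Let $\mu$ be uniform on $x^{(1)},\dots,x^{(p)}$.

With the point baseline $x^{(j)}$, both SHAP and IG assign $f(x)-f(x^{(j)})$ to feature $j$ and zero to the others. Both methods average over the baseline, so
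$$\Phi(f,\mu,x)_j=\frac{f(x)-f(x^{(j)})}p.$$
The call thus reveals $f$ at $p+1$ distinct grid points, each uniformly distributed. A given grid point is among them with probability $(p+1)/N$.

Repeat this independently $q$ times, and reject if a revealed value is positive. Then $\mathrm{Spec}=1$ and
$$\mathrm{Sens}\ge1-e^{-q(p+1)/N}\ge(1-e^{-1})\min\{1,q(p+1)/N\}.\qquad∎$$

## C Proofs for Small Tolerances and Small Networks

### C.1 Proof of Theorem 4.1

**(a)** Use the models $f_v$ with $v=\tau x$, and put $t=\varepsilon/\tau>1$. The uniform law $\nu$ on $\{-t,t\}$ is a $2t$-spread of $\pi$: move from $X$ to $t$ with probability $(1+X/t)/2$.

Under $\pi^{\otimes N}$, the model satisfies the null hypothesis. After any one factor is replaced by $\nu$, it satisfies the alternative. Theorem 3.4, averaged over the seed, gives $N\cdot\mathrm{Adv}\le8000\,t^2n$.

**(b)** Under the alternative, some $z^*\in\mathcal Z_M$ has $|f(z^*)|\ge\eta$. Let $\beta=\max\{1,\lfloor\eta^2/(8\tau^2)\rfloor\}$. Split $\mathcal Z_M$ into
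$$K=\lceil M^p/\beta\rceil\le1+16M^p\tau^2/\eta^2$$
groups of size at most $\beta$.

A *trial* on a group draws independent uniform signs $\xi_z$ and raises an alarm if $|\sum_z\xi_zf(z)|\ge\eta$. It uses at most two baseline averages, one for each sign. We bound the probability of an alarm in two cases.

- Under the null, it is at most $1/8$. It is zero if $\beta=1$, and otherwise Chebyshev's inequality bounds it by $\beta\tau^2/\eta^2$.
- On the group containing $z^*$, it is at least $1/2$. Whatever the other signs are, one value of $\xi_{z^*}$ raises an alarm.

A *round* consists of two trials and raises an alarm if either trial does. The two bounds become $1/4$ and $3/4$.

Process the groups in order. For each group, start a counter at $1$. Add $1$ after a round with an alarm, and subtract $1$ after any other round. When the counter reaches $0$, declare the group cleared and move on. Accept if all groups are cleared within $6K$ rounds, and reject otherwise. This uses at most $24K$ baseline averages.

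Under the null, each counter has drift at most $-1/2$, so it reaches $0$ in expected time at most $2$. Markov's inequality gives $\mathrm{Spec}\ge2/3$. Under the alternative, the gambler's ruin formula shows that the group of $z^*$ is ever cleared with probability at most $(1/4)/(3/4)=1/3$. Hence $\mathrm{Sens}\ge2/3$.

**(c)** Give the points of $\mathcal Z_m$ independent uniform weights in $(0,1)$, and normalize them to obtain $\mu$. Reject if $\mathbb E_\mu f\ne0$. A null model vanishes on $\mathcal Z_m$. An alternative model does not, so its average is nonzero almost surely. ∎

### C.2 Proof of Theorem 4.2

**(a)** For $\theta\in\mathbb R^W$, let $v(\theta)\in\mathbb R^N$ list the values of the network on $\mathcal Z_m$. The map $v$ is locally Lipschitz. Let $U$ be a $(W+1)\times N$ matrix with independent uniform entries in $(0,1)$, and use its normalized rows as baselines. If the true parameter is $\theta^*$, the test learns $Uv(\theta^*)$.

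Accept exactly when this vector equals $Uv(\theta)$ for some $\theta$ with $v(\theta)\le0$ coordinatewise. The acceptance region is $\sigma$-compact, and hence Borel. Null models are always accepted.

Under the alternative, $v_k(\theta^*)>0$ for some $k$. Put $\Delta(\theta)=v(\theta^*)-v(\theta)$. If the test accepts, then for some $\theta$ in the open set $\{\Delta_k>0\}$, the columns of $U$ satisfy
$$U_k=-\sum_{l\ne k}U_l\,\Delta_l(\theta)/\Delta_k(\theta).$$
So $U$ lies in the image of a locally Lipschitz function of $(\theta,(U_l)_{l\ne k})$. Its domain is an open set of dimension $W+(W+1)(N-1)=(W+1)N-1$. The image therefore has Lebesgue measure zero in $\mathbb R^{(W+1)N}$, and the test rejects almost surely.

**(b)** Let $K=\min\{N,\lfloor W/50\rfloor\}$, so that $K\ge\min\{W,N\}/100$. Take the first $K$ centres $c_k$ in lexicographic order. For $m\ge2$, they have $\lceil K/m^{p-i}\rceil$ distinct prefixes of length $i$. So there are at most $2K+p$ nonempty prefixes in total, and this also holds for $m=1$.

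For each prefix $(a_1,\dots,a_i)$, the network computes $D=\max_{j\le i}|x_j-a_j|$. It does so from the corresponding value $D'$ for $(a_1,\dots,a_{i-1})$, with $D'=0$ for the empty prefix:
$$u=(x_i-a_i)_+,\qquad u'=(a_i-x_i)_+,\qquad u''=(u+u'-D')_+,\qquad D=(D'+u'')_+.$$
These four units have at most $11$ parameters. Each full prefix then needs two parameters to form $b_k=(1-LD/\varepsilon)_+$, and one output weight. With the output bias, the total is at most
$$11(2K+p)+3K+1\le25K+12p\le W.$$

This architecture realizes every $\sum_{k\le K}v_kb_k$. The proof in Section B.3, applied to these $K$ pyramids, gives $\mathrm{Adv}\le Cn/K\le100\,Cn/\min\{W,N\}$.

By changing its biases and output weights, the architecture also realizes the zero model and each of the $N$ models $\varepsilon b_k$. The argument of Section B.2 then gives the bound for evaluations. ∎
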